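# Optimal sampling in quasi-polynomial time for translation-invariant dictionaries on convex bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted least squares in a $d$-dimensional space is stable with $\mathcal O(d\log d)$ points drawn from the Christoffel measure. On a general domain, existing methods for constructing these points either rely on a Monte Carlo sample that can be exponentially large in the ambient dimension, or assume that Christoffel-type densities can already be sampled. We remove this assumption for dictionaries with a translation-invariant span and compactly supported log-concave measures. Using only draws from exponential tilts of the measure, our algorithm estimates the Gramian to a small relative error and approximately samples the Christoffel measure. In exact arithmetic, its cost is quasi-polynomial in the ambient dimension, the dictionary size, a Markov constant, the inverse accuracy and the logarithm of a spectral bound for the Gramian. The result covers every downward closed polynomial space, of any degree, on every convex body given by a membership oracle and inner and outer balls. The main analytic step bounds the inverse Christoffel function by the exponential of the Cramér transform, up to a quasi-polynomial factor.

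**Key words.** least squares · optimal sampling · Christoffel function · log-concave measures

**AMS subject classifications.** 41A10 · 41A63 · 52A23 · 65C05 · 68Q25

## 1 Introduction

Optimal sampling [CM17] makes least squares approximation stable with an almost minimal number of function evaluations. For tensor product bases and product measures, the sample points are also cheap to generate. For other measures, an orthonormal basis is unknown, and the optimal density may concentrate on regions of exponentially small measure.

Trunschke and Nouy [TN24] address the first difficulty by refining an estimate of the Gramian with samples from its own Christoffel density. They assume that such samples are available at a fixed cost and identify their generation as an important open problem. They also show that subsampling a Monte Carlo sample does not solve it, and warn that Markov chains may converge slowly for localised densities in high dimension. This leaves open whether the offline stage of optimal sampling can avoid the curse of dimensionality, even for polynomials on a convex domain.

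### 1.1 Contributions and Structure

We show that it can, provided that the measure is log-concave with compact support and the span of the dictionary is invariant under translations. Theorem 3 gives an algorithm that estimates the Gramian and samples the Christoffel measure at quasi-polynomial cost. It only draws from log-concave measures, for which polynomial-time samplers exist. The cost depends on the Markov constant of the space, which Proposition 2 bounds polynomially in terms of the dimensions, the largest frequency and the roundness of the measure.

For downward closed polynomial spaces on convex bodies, no assumption on the degree, the number of interacting variables or the smoothness of the boundary remains (Corollary 10). To our knowledge, no bound subexponential in the ambient dimension was known in this generality. The cost is not polynomial, and the exponent is too large for practical use.

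Section 1.2 fixes the setting and states the main theorem. Section 2 presents the algorithm. Section 3 proves its correctness through a structural result: up to a negligible mass, the Christoffel measure is dominated by a quasi-polynomial multiple of a mixture of exponential tilts (Theorem 6). Section 4 gives examples, and Section 5 discusses limitations. The longer proofs are in the appendices.

### 1.2 Setting and related work

**Least squares approximation.** Let $\rho$ be a probability measure with support $\mathcal X\subseteq\mathbb R^n$. Let $B:\mathbb R^n\to\mathbb C^D$ be a dictionary whose components span a space $\mathcal V$ of dimension $1\le d\le D$. The Gramian, the inverse Christoffel function and the Christoffel measure are
$$
G:=\int BB^*\,\mathrm d\rho,\qquad \mathfrak K_G(x):=B(x)^*G^+B(x),\qquad \mu:=\tfrac1d\,\mathfrak K_G\,\rho .
$$
With $\mathcal O(d\ln(d/p))$ independent points from $\mu$ and weights $d/\mathfrak K_G$, the empirical norm is equivalent to the $L^2(\rho)$-norm on $\mathcal V$ with probability $1-p$. This yields quasi-optimal error bounds [CM17]. It suffices to know $G$ up to a matrix framing
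$$
(1-\delta)G\preceq\hat G\preceq(1+\delta)G ,\tag{1}
$$
see [DC22, TN24]. Our goal is to compute such a $\hat G$ and to sample from $\mu$.

**Monte Carlo approach.** The works [AC20, Mig21, DC22] estimate $G$ from draws of $\rho$. This can be exponentially expensive. Let $\rho$ be uniform on the simplex $\{x\ge0,\ \sum_i x_i\le1\}$, and let $\mathcal V$ be spanned by the $n^2+1$ monomials $x_i^j$ with $j\le n$. The function $f=x_1^n$ has $\|f\|^2=\binom{3n}{n}^{-1}\ge(4/27)^n$. However, $f^2\le9^{-n}$ outside the set $\{x_1>1/3\}$, which has measure $(2/3)^n$. With fewer than $\frac12(3/2)^n$ draws, $\|f\|^2$ is therefore underestimated by a factor $(3/4)^n$ with probability at least $\frac12$.

**Refinement approach.** The multi-level method of [DC22] and the iterations of [TN24, HA25] draw from intermediate Christoffel-type densities. Herremans and Adcock [HA25] need a number of draws that is only logarithmic in $\|\mathfrak K_G\|_{L^\infty}$. These works do not bound the cost of a draw in high dimension. For exponential sums in one variable, explicit majorants of $\mathfrak K_G$ are known for the uniform, Gaussian and Laplace measures [CP19, EMM20].

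**Translation-invariant dictionaries.** We work under the following assumption, in which the radius of the ball is only a normalisation.

> **Assumption 1.** The measure $\rho$ has a log-concave density, and $\mathcal X$ lies in the Euclidean unit ball. The functions in $\mathcal V$ are smooth, and $f(\cdot+v)\in\mathcal V$ for all $f\in\mathcal V$ and $v\in\mathbb R^n$.

Such a space is closed under differentiation. It is spanned by products of polynomials and exponentials $e^{\zeta\cdot x}$, and we call the vectors $\zeta\in\mathbb C^n$ its frequencies. The algorithm is given numbers $L\ge1$ and $\kappa\ge e$ such that the positive eigenvalues of $G$ lie in $[\kappa^{-1},\kappa]$ and the Markov inequality
$$
\|\partial_vf\|_{L^2(\rho)}\le\tfrac L2\,|v|\,\|f\|_{L^2(\rho)},\qquad f\in\mathcal V,\ v\in\mathbb R^n,\tag{2}
$$
holds. The next proposition, proved in Appendix A, supplies $L$.

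> **Proposition 2.** Let Assumption 1 hold, and let all frequencies satisfy $|\zeta|\le\omega$. Suppose that the density of $\rho$ is at least $e^{-\beta}$ times its supremum on the ball of radius $r_{\rm in}$ around the origin. Then (2) holds with $L\le C\big(nd(1+\beta)(1+\omega)/r_{\rm in}\big)^C$.

Throughout, $c$, $C$ and the constants in $\mathcal O(\cdot)$ are absolute. We fix an integer
$$
\ell\ge\max\{\ell_0,\ \ln n,\ \ln D,\ \ln L,\ \ln\ln\kappa\},\tag{3}
$$
where $\ell_0$ is a sufficiently large absolute constant. Constants are absorbed into powers of $\ell$ without further comment.

**Sampling.** We access $\rho$ only through draws from the exponential tilts $\rho_\theta\propto e^{\langle\theta,x\rangle}\rho$. These measures are log-concave and can be sampled in polynomial time in the usual oracle model [LV06]. The *cost* of an algorithm counts these draws, the evaluations of $B$, and exact real operations, including $\exp$ and $\ln$.

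> **Theorem 3.** Let Assumption 1 hold and let $\ell$ satisfy (3). There is a randomised algorithm of cost at most $\exp(\ell^{22})$, using only tilts with $|\theta|\le2L$, that returns the following with probability at least $1-e^{-\ell}$:
>
> 1. a matrix $\hat G$ satisfying (1) with $\delta=e^{-\ell}$;
> 2. a sampler, of cost at most $\exp(\ell^{22})$ per point, whose law is within total variation distance $e^{-\ell}$ of $\mu$.

In particular, for $e^\ell\ge Cd\ln(d/p)/p$, the points needed for stable least squares can be coupled with exact draws from $\mu$, except with probability $p$.

**Origin of the techniques.** The rank inequality in Lemma 5 is classical, see [Alo09]. Appendix B uses Eldan's stochastic localisation and his method for controlling its covariance [Eld13], in the version where the barycentre is a Brownian motion [Eld16, EMZ20]. It also uses Klartag's logarithmic bound on the Poincaré constant [Kla23]; the recent dimension-free bound [BKL26] is not needed. The determinant doubling in Appendix C is familiar from barycentric spanners [AK08]. Descriptions of low-complexity densities by mixtures of tilts are known for Gaussian and product measures [Eld18, Aus19].

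## 2 Iterative refinement of the sampling measure

As in [TN24], the inverse Christoffel function of a provisional Gramian tells us which regions are underrepresented. We do not draw from this density. We maintain a list of tilts, draw from them, and add a tilt wherever the provisional Christoffel function exceeds what the list accounts for.

Such a local search could miss distant modes. We therefore run it on the dilated dictionaries $B(r\,\cdot)$, with $r$ increasing slowly from almost $0$ to $1$. For every point $x^*$, the function $\mathfrak K_G((1-r)x^*+r\,\cdot)$ is a quadratic form in $B(r\,\cdot)$. For small $r$, it is close to $\mathfrak K_G(x^*)$ on all of $\mathcal X$. The analysis follows this value as $r$ grows and shows that the list must approach every relevant $x^*$.

We first record the consequences of (2). For an orthonormal basis $b$ of $\mathcal V$, there are matrices $A_v$ with $b(x+v)=e^{A_v}b(x)$ and $\|A_v\|\le L|v|/2$. Since $\mathfrak K_G=|b|^2$ has mean $d$,
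$$
g:=\ln\mathfrak K_G\ \text{ is $L$-Lipschitz on }\mathbb R^n,\qquad |g-\ln d|\le2L\ \text{ on the unit ball}.\tag{4}
$$
By analyticity, $B(x)$ is a non-zero vector in the range of $G$ for every $x$.

### 2.1 Tilts

Let $\Theta:=\{\theta:|\theta|\le2L\}$ and $\Lambda(\theta):=\ln\int e^{\langle\theta,x\rangle}\,\mathrm d\rho$. For $\theta\in\Theta$ and finite $S\subseteq\Theta$, define
$$
a_\theta(x):=\langle\theta,x\rangle-\Lambda(\theta),\qquad U:=\max_{\theta\in\Theta}a_\theta,\qquad \Delta_\theta:=U-a_\theta,\qquad \Delta_S:=\min_{\theta\in S}\Delta_\theta .
$$
Thus $\rho_\theta=e^{a_\theta}\rho$, and $U$ is a truncated Cramér transform. It is convex and $2L$-Lipschitz. On $\mathcal X$ we have
$$
|a_\theta|\le4L,\qquad 0\le U\le4L,\qquad 0\le\Delta_\theta\le8L,\qquad |a_\theta-a_{\theta'}|\le2|\theta-\theta'| .
$$
The gap $\Delta_S(x)$ measures how well the list $S$ covers $x$.

Given $x\in\mathcal X$, let $\vartheta\in\Theta$ attain $U(x)$, and let $\bar x:=\nabla\Lambda(\vartheta)$ be the barycentre of $\rho_\vartheta$. Then $U(\bar x)=a_\vartheta(\bar x)$. By optimality, $x-\bar x$ is a non-negative multiple of $\vartheta$, and it vanishes unless $|\vartheta|=2L$. Hence, for all $\theta\in\Theta$,
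$$
U(x)=U(\bar x)+2L|x-\bar x|,\qquad 0\le\Delta_\theta(x)-\Delta_\theta(\bar x)\le4L|x-\bar x| .\tag{5}
$$

All lists are subsets of the grid $\mathcal T:=\Theta\cap\frac1{4n}\mathbb Z^n$, which satisfies $|\mathcal T|\le\exp(e^{2\ell})$. Rounding the coordinates of $\theta\in\Theta$ towards zero gives a point of $\mathcal T$ and changes $a_\theta$ by at most $\frac12$ on $\mathcal X$.

> **Lemma 4.** Each of the following can be computed at cost $e^{\mathcal O(\ell)}$ with failure probability at most $e^{-\ell^6}$:
>
> 1. for $\theta\in\Theta$, a function $\hat a_\theta$ that differs from $a_\theta$ by a constant of modulus at most $e^{-3\ell}$;
> 2. for $y\in\mathcal X$, a tilt $\theta_y\in\mathcal T$ with $\Delta_{\theta_y}(y)\le1$.

*Proof.* Since $\nabla\Lambda(\theta)$ is the mean of $\rho_\theta$, we have $\Lambda(\theta)=\mathbb E\langle\theta,X\rangle$, where $s$ is uniform on $[0,1]$ and $X\sim\rho_{s\theta}$. Hoeffding's inequality gives the first claim. The function $\theta\mapsto a_\theta(y)$ is concave and $2$-Lipschitz, and sample means estimate its gradient to within $1/(32L)$. Averaged projected gradient ascent therefore maximises it to within $\frac12$ in $\mathcal O(L^2)$ steps. Rounding gives the second claim. ∎

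### 2.2 Averaging

A single draw carries too much noise to define a useful tilt. We remove the noise by averaging many draws, selected so that the Christoffel function stays large.

Call a positive continuous function on $\mathbb R^n$ *of low rank* if its translates span a space of dimension at most $D^2$. Every positive function of the form $B^*HB$ is of low rank. The property is preserved by affine substitutions and by multiplication with real exponentials. Set $m:=2D^2$.

> **Lemma 5.** Let $F$ be of low rank.
>
> 1. For any points $z_1,\dots,z_m$, there are $i\ne j$ with $F\big(\frac{z_i+z_j}2\big)\ge\sqrt{F(z_i)F(z_j)/m}$.
> 2. For any $x$ and any centred Gaussian vector $Z$, it holds that $\mathbb P\big[F(x+Z)\ge F(x)/\sqrt m\big]\ge m^{-2}$.

*Proof.* An $m\times m$ matrix $R$ with unit diagonal and rank at most $m/2$ satisfies $\|R\|_{\rm Fro}^2\ge(\operatorname{tr}R)^2/\operatorname{rk}R\ge2m$. Some off-diagonal entry thus has modulus at least $m^{-1/2}$. For the first claim, take $R_{ij}=F(\frac{z_i+z_j}2)/\sqrt{F(z_i)F(z_j)}$. For the second, take $R_{ij}=F(x+Z_i-Z_j)/F(x)$ with independent copies $Z_i$ of $Z/\sqrt2$, and apply a union bound. ∎

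Let $J:=8\ell$, so that $m^J\le e^{17\ell^2}$. The procedure **Average**$(F;z_1,\dots,z_{m^J})$ splits its points into groups of size $m$, replaces each group by a midpoint from Lemma 5, and repeats this $J$ times. Its output $y$ satisfies, for an index set $I$ of size $2^J$,
$$
y=2^{-J}\sum_{i\in I}z_i,\qquad \ln F(y)\ge2^{-J}\sum_{i\in I}\ln F(z_i)-9\ell^2 .\tag{6}
$$

### 2.3 Iterative refinement

We use the parameters
$$
\varepsilon:=\ell^{-2},\quad h:=\ell^8,\quad M:=\ell^9,\quad E:=\ell^{11},\quad \tau:=e^{-\ell^{21}},\quad \alpha:=e^{-2\ell},\quad k:=\lceil2\ell/\alpha\rceil .
$$
Given $\theta_0\in\mathcal T$ and $r\in(0,1]$, let $\lambda:=r+\varepsilon$ and $\Phi(z):=e^{\varepsilon\langle\theta_0,z\rangle/2}B(rz)$. For a finite list $Y$ of points of $\mathcal X$, define the provisional Gramian and the scaled logarithm of its inverse Christoffel function,
$$
H_Y:=\frac{e^{-13L}}\kappa I+\sum_{y\in Y}e^{-\lambda\hat a_{\theta_y}(y)}\,\Phi(y)\Phi(y)^*,\qquad g_Y:=\frac1\lambda\ln\big(\Phi^*H_Y^{-1}\Phi\big).
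$$
The uncovered set is
$$
W_Y:=\Big\{z\in\mathcal X:\ g_Y(z)>\max_{y\in Y}\hat a_{\theta_y}(z)+3\ell^5\Big\}.
$$
The tilt $\theta_y$ and the function $\hat a_{\theta_y}$ are computed once, when $y$ is added. Hence $W_Y$ can only shrink as $Y$ grows. Finally, let $q_S$ be the law of the mean of $M$ independent draws from $\rho_\theta$, where a single $\theta$ is first chosen uniformly from $S$.

**Refine**$(S,\theta_0,r)$.

1. Initialise $Y$ with one draw from $\rho$.
2. Repeat $\lfloor e^{\ell^3}\rfloor-1$ times: draw $\lceil\tau^{-2}\rceil$ points from $q_S$. If at least $m^J$ of them lie in $W_Y$, apply Average with $F=e^{\lambda g_Y}$ to the first $m^J$ such points and add the result to $Y$.
3. Return $S':=\{\theta_y:y\in Y\}$.

**Sweep**$(\theta_0)$.

1. Set $S_0:=\{\theta_0\}$ and $r_j:=(1-\alpha)^{k-j}$ for $0\le j\le k$.
2. For $j=1,\dots,k$, compute $S_j:=\text{Refine}(S_{j-1},\theta_0,r_j)$.
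3. Return $S_1\cup\dots\cup S_k$.

**Cover.** Start with $\mathcal S:=\{0\}$. Replace $\mathcal S$ by $\bigcup_{\theta_0\in\mathcal S}\text{Sweep}(\theta_0)$, and do this $2\ell$ times in total. Return $\mathcal S$.

A sweep returns at most $e^{2\ell^3}$ tilts. Hence $|\mathcal S|\le e^{4\ell^4}$, Refine is called at most $e^{5\ell^4}$ times, and Cover costs at most $e^{3\ell^{21}}$.

## 3 Theory

### 3.1 Covering the Christoffel measure by tilts

> **Theorem 6.** Let Assumption 1 hold and let $\ell$ satisfy (3).
>
> 1. For all $x\in\mathcal X$, it holds that $\mathfrak K_G(x)\le\exp\big(U(x)+3\ell^8\big)$.
> 2. With probability at least $1-e^{-2\ell}$, the output $\mathcal S$ of Cover satisfies
> $$\int_W\mathfrak K_G\,\mathrm d\rho\le e^{-\ell^2}\qquad\text{for}\qquad W:=\Big\{x\in\mathcal X:\ \mathfrak K_G(x)>e^{130\ell^{11}}\max_{\theta\in\mathcal S}e^{a_\theta(x)}\Big\}.$$

The proof rests on three lemmas. The first extends the Gaussian estimate of Lemma 5 to log-concave measures.

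> **Lemma 7.** Let $\nu$ be a log-concave probability density supported in the unit ball, with barycentre $x$. Let $F$ be of low rank, and let $\ln F$ be $8L$-Lipschitz. Then $\nu\{F\ge e^{-h}F(x)\}\ge e^{-h}$.

The proof is given in Appendix B. The second lemma shows that a point covered by the old list either remains covered or can be replaced by a strictly better point.

> **Lemma 8.** Let $|S|\le e^{\ell^3}$. With probability at least $1-e^{-\ell^5}$, the final lists $Y$ and $S'$ of Refine$(S,\theta_0,r)$ satisfy $\Delta_{S'}\le1$ on $Y$ and have the following property. For any $x^*\in\mathcal X$, let
> $$v(z):=\tfrac1\lambda\big(g((1-r)x^*+rz)+\varepsilon\langle\theta_0,z\rangle\big).$$
> Then every $x\in\nabla\Lambda(\Theta)$ with $\Delta_S(x)\le5E$ satisfies
> $$(v-U)(x)+\tfrac12\Delta_{S'}(x)\le\max_Y\,(v-U)+E.\tag{7}$$

The proof is given in Appendix C. The third lemma turns this local statement into a global one.

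> **Lemma 9.** Suppose that $g-U\le3h$ on $\mathcal X$ and that the conclusion of Lemma 8 holds for all calls of Refine in Sweep$(\theta_0)$. Then every $x^*\in\mathcal X$ with $(g-U)(x^*)\ge-h$ satisfies
> $$\Delta_{\text{Sweep}(\theta_0)}(x^*)\le\tfrac12\Delta_{\theta_0}(x^*)+64E .$$

The proof is given in Appendix D.

*Proof of Theorem 6.* Let $x\in\mathcal X$, with $\vartheta$ and $\bar x$ as in (5). Apply Lemma 7 to $\nu=\rho_\vartheta$ and $F=e^{g-a_\vartheta}$. This gives
$$
d=\int F\,\mathrm d\rho_\vartheta\ge e^{-2h}e^{(g-U)(\bar x)} .
$$
By (4) and (5), $(g-U)(x)\le(g-U)(\bar x)\le2h+\ln d\le3h$. This proves the first claim.

With probability at least $1-e^{-2\ell}$, the conclusion of Lemma 8 holds for all calls of Refine. Since $\Delta_0\le8L$, applying Lemma 9 in each of the $2\ell$ generations yields, for all $x\in\mathcal X$,
$$
(g-U)(x)\ge-h\quad\Longrightarrow\quad\Delta_{\mathcal S}(x)\le128E+8L\,4^{-\ell}\le129E .\tag{8}
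$$
Fix such a list $\mathcal S$ and suppose that $\int_W\mathfrak K_G\,\mathrm d\rho>e^{-\ell^2}$. Draw $z_1,\dots,z_{m^J}$ independently from $\mu$ conditioned on $W$. Every $\theta$ satisfies $\mathbb E\,e^{(a_\theta-g)(z_i)}\le e^{\ell^2}$. By Markov's inequality and a union bound, the estimates
$$
2^{-J}\sum_{i\in I}(a_\theta-g)(z_i)\le\ell^3\qquad\text{for all }\theta\in\mathcal T\text{ and all }I\text{ with }|I|=2^J
$$
fail with probability at most $|\mathcal T|\big(m^Je^{\ell^2-\ell^3}\big)^{2^J}<1$. Fix points for which they hold.

Let $y$ be the output of Average with $F=\mathfrak K_G$, and let $\bar g$ be the mean of $g$ over the selected points. Since each $a_\theta$ is affine, $U(y)\le\bar g+\ell^3+1$. By (6), $g(y)\ge\bar g-9\ell^2$. Hence $(g-U)(y)\ge-h$, and (8) gives $\Delta_{\mathcal S}(y)\le129E$.

On the other hand, the first claim, the definition of $W$ and the convexity of $\max_{\mathcal S}a_\theta$ imply
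$$
U(y)\ge g(y)-3h\ge\bar g-4h>\max_{\theta\in\mathcal S}a_\theta(y)+130E-4h .
$$
Since $4h<E$, this is a contradiction. ∎

### 3.2 Matrix framing with high probability

*Proof of Theorem 3.* Run Cover and assume that the second conclusion of Theorem 6 holds. Let
$$
\pi:=\frac1{|\mathcal S|}\sum_{\theta\in\mathcal S}\rho_\theta,\qquad w:=\frac{\mathrm d\rho}{\mathrm d\pi}=\frac{|\mathcal S|}{\sum_{\theta\in\mathcal S}e^{a_\theta}},\qquad Q:=e^{\ell^{12}} .
$$
Then $w\,\mathfrak K_G\le Q/2$ outside $W$. Define $\hat w$ like $w$, with $\hat a_\theta$ in place of $a_\theta$, so that $\hat w/w=1+\mathcal O(e^{-3\ell})$. Draw $N:=\lceil e^{\ell^{13}}\rceil$ points $x_i\sim\pi$ and set
$$
\hat G:=\frac1N\sum_{i=1}^N\hat w(x_i)B(x_i)B(x_i)^* .
$$
Since $B$ is a fixed linear image of the orthonormal basis $b$, it suffices to compare $\frac1N\sum_i w(x_i)b(x_i)b(x_i)^*$ with $I$.

The matrices $\mathbf 1_{x_i\notin W}\,w(x_i)b(x_i)b(x_i)^*$ have norm at most $Q$ and expectation between $(1-e^{-\ell^2})I$ and $I$. By the matrix Chernoff inequality [Tro12, Theorem 1.1], their average is within $e^{-3\ell}$ of $I$, except with probability $e^{-2\ell}$. The remaining part has expected trace at most $e^{-\ell^2}$. Its norm is therefore at most $e^{-3\ell}$, except with probability $e^{-2\ell}$. This proves (1) with $\delta=e^{-2\ell}$, and consequently $\mathfrak K_{\hat G}/\mathfrak K_G=1+\mathcal O(e^{-2\ell})$.

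The sampler draws $x\sim\pi$ and accepts it with probability $\min\{1,\hat w(x)\mathfrak K_{\hat G}(x)/Q\}$. With respect to $\rho$, the accepted mass has density at most $(1+\mathcal O(e^{-2\ell}))\mathfrak K_G/Q$ everywhere and at least $(1-\mathcal O(e^{-2\ell}))\mathfrak K_G/Q$ outside $W$. The law of an accepted point is thus within $\mathcal O(e^{-2\ell})$ of $\mu$. The acceptance probability is at least $1/(2Q)$, so stopping after $N$ trials adds an error below $e^{-2\ell}$. ∎

## 4 Examples

### 4.1 Downward closed polynomial spaces

A finite set $\mathcal I\subseteq\mathbb N_0^n$ is downward closed if it contains, with each multi-index, all componentwise smaller ones. Isotropic and anisotropic hyperbolic crosses are examples. The span of the corresponding monomials is translation-invariant.

> **Corollary 10.** Let $\mathcal X\subseteq\mathbb R^n$ be a convex body, given by a membership oracle, that lies between the centred balls of radii $1/R$ and $R\ge3$. Let $\rho$ be uniform on $\mathcal X$, let $B$ consist of the monomials of a downward closed set of size $d$, and let $\delta\in(0,\frac12]$. With probability $1-\delta$, one can compute a matrix satisfying (1) and a sampler within total variation distance $\delta$ of $\mu$. The construction, and each draw, take
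> $$\exp\Big(C\ln^{22}\frac{nd\ln R}\delta\Big)$$
> real operations and oracle calls.

*Proof.* All monomials have degree less than $d$, so $\lambda_{\max}(G)\le dR^{2d}$. With $s:=1/(R\sqrt n)$, the cube $[-s,s]^n$ lies in $\mathcal X$ and has $\rho$-measure at least $(s/R)^n$. Its orthonormal tensor Legendre polynomials with indices in $\mathcal I$ span $\mathcal V$, and their coefficient vectors have norm at most $(C/s)^d$. Hence $\lambda_{\min}(G)\ge(s/R)^n(s/C)^{2d}/d$, and we may take $\ln\kappa=\mathcal O((n+d)\ln(nR))$.

In time polynomial in $n$ and $\ln R$, the ellipsoid method [GLS88] finds affine coordinates in which $\mathcal X$ lies between the centred balls of radii $cn^{-3/2}$ and $1$. This changes neither $G$ nor the translation invariance of $\mathcal V$. Proposition 2 with $\beta=\omega=0$ gives $L\le C(nd)^C$. Theorem 3 therefore applies with $\ell=\mathcal O(\ln(nd\ln(R)/\delta))$ and $e^{-\ell}\le\delta/2$.

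Finally, each tilt can be sampled to total variation error $\exp(-\ell^{23})$ at a cost polynomial in $n$, $L$ and $\ell$ [LV06]. By coupling with exact draws, this adds at most $e^{-\ell}$ to the failure probability and to the sampling error. ∎

### 4.2 Plane waves and shallow networks

Let $B_j(x)=e^{\mathrm i\langle\omega_j,x\rangle}$ with arbitrary frequencies $|\omega_j|\le\omega$, as in Fourier extension or random Fourier features. For $\rho$ as in Proposition 2, the cost in Theorem 3 is quasi-polynomial in $n$, $D$, $\omega$, $\beta$, $1/r_{\rm in}$, $\ln\kappa$ and the inverse accuracy. Exponentially ill-conditioned Gramians are therefore admissible.

The same holds for linearisations of a network $\sum_{j\le p}c_j\sin(\langle\omega_j,x\rangle+t_j)$. Its tangent space lies in the translation-invariant span of the $2p(n+1)$ functions $e^{\pm\mathrm i\langle\omega_j,x\rangle}$ and $x_le^{\pm\mathrm i\langle\omega_j,x\rangle}$, to which $\kappa$ then refers. The framing (1) passes to any dictionary contained in this span. The inverse Christoffel function of a subspace is bounded by that of the whole space, so its Christoffel measure can be sampled by one further rejection step.

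## 5 Discussion

For translation-invariant dictionaries and compactly supported log-concave measures, Theorem 3 replaces the sampling assumption of [TN24, HA25] by an algorithm with a quasi-polynomial cost bound. The algorithm never evaluates the function that is to be approximated.

**Sampling.** Some structure of the dictionary is necessary. If $B$ is a black box that equals $1$ except for a tall bump in an unknown orthant of a cube, then estimating $G$ takes $2^{\Omega(n)}$ evaluations. Translation invariance excludes this through Lemma 5.

**Practical implementation.** We have not optimised the exponent $22$, and the algorithm is not practical as stated. The effect of rounding errors is not analysed.

**Analysis.** We do not know whether polynomial cost is possible. The present argument loses super-polynomial factors in the averaging procedure, in Lemma 7 and in the branching of Cover.

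## A Proof of Proposition 2

Let $\varrho$ be the density of $\rho$. Fix a point $o$ with $|o|\le r_{\rm in}/2$ and a unit vector $u$. Let $\|\cdot\|_u$ be the $L^2$-norm for the probability measure on $[0,2]$ proportional to $t^{n-1}\varrho(o+tu)\,\mathrm dt$.

**Polynomials.** Let $\mathcal E:=t\frac{\mathrm d}{\mathrm dt}$ act on the polynomials $p$ of degree at most $K$. For $s\ge0$, log-concavity and $\varrho(o)\ge e^{-\beta}\sup\varrho$ give $\varrho(o+e^stu)\le e^{\beta(e^s-1)}\varrho(o+tu)$. Hence
$$
\|p(e^{-s}\,\cdot)\|_u^2\le e^{ns+\beta(e^s-1)}\|p\|_u^2 .
$$
Differentiating at $s=0$ shows that $\mathcal E':=\mathcal E+\frac{n+\beta}2$ has a positive semi-definite Hermitian part. In the basis of orthonormal polynomials, $\mathcal E'$ is triangular with real diagonal and trace $(K+1)(K+n+\beta)/2$. Its Frobenius norm is thus at most $\sqrt2$ times that of its Hermitian part, and hence at most $\sqrt2$ times its trace. Therefore
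$$
\|tp'\|_u\le C_K\|p\|_u,\qquad C_K:=2(K+1)(K+n+\beta).\tag{9}
$$

**Reduction to polynomials.** For $f\in\mathcal V$, the function $\phi(t):=f(o+tu)$ solves a constant-coefficient differential equation of order $d$ whose characteristic roots have modulus at most $\omega$. Let $\Omega:=2d(1+\omega)$ and $\gamma:=\max_{j<d}|\phi^{(j)}(0)|\,\Omega^{-j}$. Since $(1+\omega/\Omega)^d-1\le1$, the equation gives $|\phi^{(j)}(0)|\le\gamma\Omega^j$ for all $j$ by induction.

Let $t_0:=r_{\rm in}C_1^{-d}/\Omega$ with a large constant $C_1$. In the variable $t/t_0\in[1,2]$, the Taylor polynomial of $\phi$ of degree $d-1$ has a coefficient of modulus at least $\gamma(\Omega t_0)^{d-1}/d!$. Its $L^2(1,2)$-norm is at least $C^{-d}$ times this number, as an expansion in Legendre polynomials shows. The remainder is at most $2\gamma(2\Omega t_0)^d/d!$, which is less than half of that lower bound if $C_1$ is large.

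On $[t_0,2t_0]$, the normalised weight is at least $e^{-\beta}2^{-n}t_0^{n-1}$. It follows that
$$
\gamma\le e^{K_0}\|\phi\|_u\qquad\text{with}\qquad K_0=C\big(\beta+(n+d)(d+\ln(\Omega/r_{\rm in}))\big).
$$
Let $p$ be the Taylor polynomial of $\phi$ of degree $K:=\lceil C(K_0+\Omega)\rceil$. On $[0,2]$, both $|\phi-p|$ and $|\phi'-p'|$ are at most $\gamma\Omega\,2^{1-K}\le\|\phi\|_u$. By (9), $\|t\phi'\|_u\le(2C_K+2)\|\phi\|_u$.

Integration in polar coordinates around $o$ gives $\|(x-o)\cdot\nabla f\|_{L^2(\rho)}\le(2C_K+2)\|f\|_{L^2(\rho)}$. For a unit vector $v$, apply this to $o=\pm r_{\rm in}v/2$ and take the difference of the two functions. This proves (2) with $L=8(C_K+1)/r_{\rm in}$. ∎

## B Proof of Lemma 7

We use three facts on log-concave measures.

- **(F1)** On $\mathbb R^n$, $\operatorname{Var}_\nu f\le C\ln(2n)\,\|\operatorname{Cov}\nu\|\int|\nabla f|^2\,\mathrm d\nu$ [Kla23].
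- **(F2)** A log-concave density on $\mathbb R^s$ with mean zero and identity covariance is at least $2^{-8s}$ on the centred ball of radius $\frac19$ [LV07, Theorem 5.14].
- **(F3)** A log-concave random vector satisfies $\mathbb P\big[|X|>t\,(\mathbb E|X|^2)^{1/2}\big]\le e^{1-t}$ [LV07, Lemma 5.17].

Write $L':=8L$. For $\nu$ as in the lemma, with covariance $0\prec\Sigma\preceq I$, define
$$
P:=L'^2\Sigma\,(I+L'^2\Sigma)^{-1},\qquad q(\nu):=\operatorname{tr}P,\qquad \Pi(\nu):=\ln\det(I+L'^2\Sigma).
$$
The inequalities $\frac s{1+s}\le\ln(1+s)\le(1+\ln(1+s))\frac s{1+s}$ give $q\le\Pi\le3\ell q$.

**Step 1: localisation.** We claim that there are constants $c_0$ and $C_0$ with the following property. If $q(\nu)\ge C_0\ell^4$, then $\nu=\mathbb E\nu'$ for a random log-concave probability density $\nu'$ with the same support such that, with probability at least $e^{-5\ell}$, its barycentre $x'$ satisfies
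$$
F(x')\ge e^{-2\ell}F(x)\qquad\text{and}\qquad\Pi(\nu')\le\Big(1-\frac{c_0}{6\ell^3}\Big)\Pi(\nu).\tag{10}
$$

Work in the coordinates $\Sigma^{-1/2}(\cdot-x)$, in which $\nu$ has mean zero and identity covariance. Let $\nu_t\propto\exp(\langle u_t,z\rangle-\frac12\langle Q_tz,z\rangle)\,\nu$ have mean $x_t$ and covariance $\Sigma_t$, where $u_0=0$, $Q_0=0$ and
$$
\mathrm du_t=\Sigma_t^{-1}\mathrm dZ_t+\Sigma_t^{-2}x_t\,\mathrm dt,\qquad \mathrm dQ_t=\Sigma_t^{-2}\,\mathrm dt
$$
for a standard Brownian motion $Z$. Stop $\nu_t$ when $\|\Sigma_t-I\|=\frac12$. Until then the coefficients are smooth and bounded, so the solution exists. Each $\nu_t$ is log-concave.

Itô's formula gives $\mathrm d\nu_t(z)=\nu_t(z)\langle z-x_t,\Sigma_t^{-1}\mathrm dZ_t\rangle$. Hence $\mathbb E\nu_t=\nu$ and, until the stopping time,
$$
x_t=Z_t,\qquad \Sigma_t=(1-t)I+N_t,\qquad \mathrm dN_t=\sum_iT_i\,\mathrm dZ_t^i,\qquad T_i:=\int(\Sigma_t^{-1}\xi)_i\,\xi\xi^\intercal\,\mathrm d\nu_t ,
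$$
where $\xi:=z-x_t$. For a vector $v$ and a symmetric matrix $R$, the Cauchy–Schwarz inequality and (F1) give
$$
\Big|\int\langle v,\xi\rangle\langle R\xi,\xi\rangle\,\mathrm d\nu_t\Big|\le C\sqrt\ell\,|v|\,\|R\|_{\rm Fro}.
$$
Taking the supremum over $R$ or over $v$, respectively, we obtain
$$
\sum_iT_i^2\preceq C\ell I,\qquad \sum_i\operatorname{tr}(PT_i)^2\le C\ell\,\|P\|_{\rm Fro}^2\le C\ell q .
$$

Set $t:=c_0/\ell^2$. The second derivative of $\operatorname{tr}\exp$ at $N$ in the direction $T$ is at most $\operatorname{tr}(e^NT^2)$. Hence $e^{-C\ell\eta^2s}\operatorname{tr}e^{\eta N_s}$ is a supermartingale for every real $\eta$. Optimising over $\eta$ and choosing $c_0$ small gives
$$
\mathbb P\Big[\sup_{s\le t}\|N_s\|\ge\tfrac14\Big]\le2n\,e^{-c/(\ell t)}\le e^{-10\ell}.
$$
The scalar martingale $\operatorname{tr}(PN_s)$ has quadratic variation at most $C\ell qt$ at time $t$. For $C_0$ large, therefore,
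$$
\mathbb P\big[\operatorname{tr}(PN_t)\ge tq/2\big]\le e^{-ctq/\ell}\le e^{-10\ell}.
$$
Outside these two events, the process has not stopped by time $t$, and the concavity of $\ln\det$ yields
$$
\Pi(\nu_t)\le\Pi(\nu)+\operatorname{tr}\big(P(\Sigma_t-I)\big)\le\Pi(\nu)-tq/2 .
$$
Here $\Pi$ is evaluated in the original coordinates, in which the barycentre of $\nu_t$ is $x+\Sigma^{1/2}Z_t$. By Lemma 5, the value of $F$ at this point is at least $F(x)/\sqrt m\ge e^{-2\ell}F(x)$ with probability at least $m^{-2}\ge e^{-4\ell}/4$. Thus $\nu':=\nu_t$ satisfies (10) with probability at least $e^{-5\ell}$.

**Step 2: measures of small effective dimension.** Suppose that $q(\nu)<C_0\ell^4$, and let $X\sim\nu$. Write $X-x=X_1+X_2$, where $X_1$ is the orthogonal projection onto the eigenvectors of $\Sigma$ with eigenvalue at least $L'^{-2}$. There are $s\le2q$ such eigenvectors, and $\mathbb E|X_2|^2\le2q/L'^2$.

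Since $\Sigma\preceq I$, fact (F2) gives
$$
\mathbb P\big[|X_1|\le1/L'\big]\ge\mathbb P\big[|\Sigma^{-1/2}X_1|\le1/(9L')\big]\ge e^{-2s\ell}\ge e^{-4C_0\ell^5}.
$$
By (F3), the probability that $|X_2|>C\ell^7/L'$ is less than half of this number when $C$ is large. As $\ln F$ is $L'$-Lipschitz,
$$
\nu\big\{F\ge e^{-C\ell^7}F(x)\big\}\ge e^{-C\ell^5}.
$$

**Step 3: iteration.** Initially $\Pi\le3\ell n\le e^{2\ell}$. After $\mathcal O(\ell^4)$ consecutive occurrences of (10), we would have $q\le\Pi\le1$. So Step 2 applies after at most that many occurrences. Since each localisation preserves the measure in expectation, induction on the number of remaining steps gives
$$
\nu\big\{F\ge e^{-\mathcal O(\ell^7)}F(x)\big\}\ge e^{-\mathcal O(\ell^5)} .
$$
This implies the claim with $h=\ell^8$. ∎

## C Proof of Lemma 8

Assume that all calls of Lemma 4 succeed. Then $\Delta_{S'}\le1$ on $Y$. Note that $\ell^{-2}\le\lambda\le2$.

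**Step 1: the uncovered set becomes small.** We show that $q_S(W_Y)\le\tau$ at termination. Consider a round that begins with $q_S(W_Y)>\tau$, and condition on the past.

The expected number of draws needed to find $m^J$ points in $W_Y$ is at most $m^J/\tau$. The round therefore finds them except with probability $m^J\tau$. These points $z_i$ are independent with law $q_S(\cdot\mid W_Y)$.

For $\theta\in\mathcal T$, let $C_\theta:=\{g_Y\le a_\theta+2\ell^5\}$. If $q_S(C_\theta\mid W_Y)<m^{-J}/3$, then $C_\theta$ contains $s$ or more of the $z_i$ with probability at most $3^{-s}$. By a union bound over $\mathcal T$, except with probability $\exp(-e^{3\ell})$, every $\theta\in\mathcal T$ satisfies
$$
\#\{i:z_i\in C_\theta\}\ge e^{4\ell}\quad\Longrightarrow\quad q_S(C_\theta\mid W_Y)\ge m^{-J}/3 .\tag{11}
$$
Summed over all rounds, the failure probabilities so far are below $e^{-\ell^5}$. Assume that no failure occurs. Let $y$ be the point added in the round, and let $Y$ denote the list before the addition.

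*Case 1: $g_Y(y)\ge\hat a_{\theta_y}(y)$.* By the matrix determinant lemma, adding $y$ at least doubles $\det H_Y$. Since $|B|^2\le\kappa\mathfrak K_G$, the bound (4) shows that each rank-one term of $H_Y$ has trace at most $\kappa De^{14L}$. This case therefore occurs at most
$$
D\log_2\big(1+e^{\ell^3}\kappa^2De^{27L}\big)\le e^{3\ell}
$$
times.

*Case 2: $g_Y(y)<\hat a_{\theta_y}(y)$.* By (6), the mean of $a_{\theta_y}-g_Y$ over the $2^J$ selected points is at least $-9\ell^2/\lambda-1\ge-\ell^5$. Each term is at most $8L$, because $g_Y\ge-4L$ on $W_Y$. Hence a fraction of at least $\ell^5/(8L+2\ell^5)\ge1/(10L)$ of the selected points lies in $C_{\theta_y}$. Since $2^J/(10L)\ge e^{4\ell}$, the implication (11) applies. Adding $y$ does not increase $g_Y$, so it removes $C_{\theta_y}$ from the uncovered set. Thus $q_S(W_Y)$ is multiplied by at most $1-e^{-18\ell^2}$.

If $q_S(W_Y)>\tau$ held at termination, it would have held in every round, and Case 2 would have occurred at least $e^{\ell^3}/2$ times. This would give $q_S(W_Y)\le\exp(-e^{\ell^3-19\ell^2})<\tau$, a contradiction.

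From now on, $Y$ is the final list. The remaining steps hold for every $x^*$ and $x$ and involve no further randomness of the algorithm.

**Step 2: a bound outside the uncovered set.** Let $v_{\max}:=\max_Y(v-U)$. Write $b=TB$ with $T^*T=G^+$, and let $A:=A_{(1-r)x^*}$. Then
$$
e^{\lambda v}=\Phi^*H\Phi\qquad\text{with}\qquad H:=T^*e^{A^*}e^AT\succeq0,\qquad \operatorname{tr}H\le e^Ld\kappa .
$$
On $\mathcal X$ we have $e^{\lambda(v-U)}\ge de^{-12L}\ge\kappa^{-1}e^{-13L}\operatorname{tr}H$. Moreover, $\hat a_{\theta_y}(y)\ge U(y)-2$ for $y\in Y$. Hence
$$
\operatorname{tr}(HH_Y)\le(|Y|+1)\,e^{\lambda(v_{\max}+2)} .
$$
The inequality $\Phi\Phi^*\preceq e^{\lambda g_Y}H_Y$ gives $v\le g_Y+\lambda^{-1}\ln\operatorname{tr}(HH_Y)$. Therefore
$$
v(z)\le\max_{\theta\in S'}a_\theta(z)+v_{\max}+5\ell^5\qquad\text{for all }z\in\mathcal X\setminus W_Y .\tag{12}
$$

**Step 3: transfer to the barycentre.** Let $x=\nabla\Lambda(\vartheta)$ with $\vartheta\in\Theta$, and let $\theta_1\in S$ satisfy $\Delta_{\theta_1}(x)\le5E$. Let $Z$ be the mean of $M$ independent draws from $\rho_\vartheta$. Its law is log-concave, is supported in $\mathcal X$ and has barycentre $x$.

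The function $F=e^{\lambda(v-a_\vartheta)}$ is of low rank, and $\ln F$ is $8L$-Lipschitz. Since $a_\vartheta(x)=U(x)$, Lemma 7 shows that, with probability at least $e^{-h}$,
$$
(v-a_\vartheta)(Z)\ge(v-U)(x)-\ell^{10}.\tag{13}
$$

For $\theta\in\Theta$ and $X\sim\rho_\vartheta$, the variable $\xi:=(a_\theta-a_\vartheta)(X)$ is log-concave or constant. It satisfies $\mathbb E\xi=-\Delta_\theta(x)$ and $\mathbb Ee^\xi=1$. Hence $\mathbb E\xi_+\le1$ and
$$
\mathbb E|\xi-\mathbb E\xi|=2\,\mathbb E(\xi-\mathbb E\xi)_+\le2(1+\Delta_\theta(x)).
$$
By Borell's lemma, the subexponential norm of a log-concave variable is at most a constant times its first absolute moment. Bernstein's inequality thus shows that
$$
\big|(a_\theta-a_\vartheta)(Z)+\Delta_\theta(x)\big|\le\tfrac12\big(1+\Delta_\theta(x)\big)\qquad\text{for all }\theta\in S'\cup\{\theta_1\},\tag{14}
$$
except with probability $2(|S'|+1)e^{-cM}\le e^{-h}/3$.

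The density of $\rho_\vartheta^{\otimes M}$ with respect to $\rho_{\theta_1}^{\otimes M}$ is $e^{M(a_\vartheta-a_{\theta_1})(Z)}$. On the event (14), it is at most $e^{8ME}$. By Step 1, the probability that (14) holds and $Z\in W_Y$ is therefore at most $e^{8ME}|S|\tau\le e^{-h}/3$.

Consequently, some point of $\mathcal X\setminus W_Y$ satisfies (13) and (14). Combining these with (12) gives
$$
(v-U)(x)-\ell^{10}\le\tfrac12-\tfrac12\Delta_{S'}(x)+v_{\max}+5\ell^5 ,
$$
which implies (7). ∎

## D Proof of Lemma 9

Let $\Delta^*:=\Delta_{\theta_0}(x^*)$. For $0\le j\le k$ and $y\in\mathcal X$, define
$$
\Psi_j(y):=g\big((1-r_j)x^*+r_jy\big)-(1-r_j)U(x^*)-r_jU(y)-\varepsilon\Delta_{\theta_0}(y).
$$
Up to an additive constant, $\Psi_j=(r_j+\varepsilon)(v-U)$, where $v$ is the function of Lemma 8 for $r=r_j$. Since $U$ is convex and $g-U\le3h$, we have $\Psi_j\le3h$.

**Construction of a path.** We define points $y_j\in\mathcal X$ with $\Delta_{S_j}(y_j)\le4E$. Let $y_0:=\nabla\Lambda(\theta_0)$. Then $\Delta_{\theta_0}(y_0)=0$, and $r_0\le e^{-2\ell}$ gives $\Psi_0(y_0)\ge-h-1$.

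Given $y_{j-1}$, set
$$
x_j:=(1-\alpha)y_{j-1}+\alpha x^*,\qquad \gamma_j:=(1-\alpha)U(y_{j-1})+\alpha U(x^*)-U(x_j)\ge0 .
$$
Since $\Delta_\theta-U$ is affine, every $\theta\in\Theta$ satisfies
$$
\Delta_\theta(x_j)=(1-\alpha)\Delta_\theta(y_{j-1})+\alpha\Delta_\theta(x^*)-\gamma_j .\tag{15}
$$
Together with (5), this gives $\Delta_{S_{j-1}}(\bar x_j)\le4E+8\alpha L\le5E$. So Lemma 8 applies to $\bar x_j$.

If $\Delta_{S_j}(\bar x_j)\le4E$, set $y_j:=\bar x_j$. Otherwise, (7) provides a point $y_j$ with $\Delta_{S_j}(y_j)\le1$ and $\Psi_j(y_j)\ge\Psi_j(\bar x_j)+r_jE$. We then call step $j$ a *jump*.

**The total gain.** Because $r_{j-1}=(1-\alpha)r_j$, the function $g$ is evaluated at the same point in $\Psi_j(x_j)$ and in $\Psi_{j-1}(y_{j-1})$. Using (15) for $\theta_0$, we obtain
$$
\Psi_j(x_j)-\Psi_{j-1}(y_{j-1})=r_j\gamma_j+\varepsilon\big(\Delta_{\theta_0}(y_{j-1})-\Delta_{\theta_0}(x_j)\big)\ge r_j\gamma_j-\varepsilon\alpha\Delta^* .
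$$
By (4) and (5), $\Psi_j(\bar x_j)-\Psi_j(x_j)\ge r_jL|x_j-\bar x_j|$. Hence
$$
\Gamma_j:=\Psi_j(y_j)-\Psi_{j-1}(y_{j-1})+\varepsilon\alpha\Delta^*\ \ge\ r_j\big(\gamma_j+L|x_j-\bar x_j|+E\,\mathbf 1_{\{j\text{ is a jump}\}}\big)\ \ge\ 0 .\tag{16}
$$
The sum telescopes. Since $\alpha k\le3\ell$,
$$
\sum_{j=1}^k\Gamma_j\le5h+3\Delta^*/\ell .
$$

**A block with small gain.** Let $s:=2+\lfloor6\Delta^*/(\ell E)\rfloor$ and $w:=\lfloor1/(2\alpha s)\rfloor$. Since $\Delta^*\le8L$, we have $s\le e^\ell$, and thus $\alpha w\ge1/(3s)$. The last $sw$ steps satisfy $r_j\ge\frac12$. Split them into $s$ blocks of $w$ consecutive steps.

As $sE/2>5h+3\Delta^*/\ell$, some block has $\sum\Gamma_j<E/2$. By (16), this block contains no jump. For its steps, (5), (15) and (16) give
$$
\Delta_\theta(y_j)\ge(1-\alpha)\Delta_\theta(y_{j-1})+\alpha\Delta_\theta(x^*)-8\Gamma_j\qquad\text{for every }\theta\in\Theta .
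$$
Let $i$ be the last step of the block, and choose $\theta\in S_i$ with $\Delta_\theta(y_i)\le4E$. Iterating the last inequality over the block and using $\Delta_\theta\ge0$ yields
$$
4E\ge\big(1-(1-\alpha)^w\big)\Delta_\theta(x^*)-4E .
$$
Finally, $1-(1-\alpha)^w\ge1-e^{-1/(3s)}\ge1/(4s)$. Therefore
$$
\Delta_\theta(x^*)\le32sE\le64E+192\,\Delta^*/\ell\le64E+\tfrac12\Delta^* .
$$
Since $\theta$ belongs to the output of Sweep$(\theta_0)$, this proves the lemma. ∎
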